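\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Dor}{\Delta^{\mathrm{or}}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sign}{sign}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{The Price of Adaptivity for Quadrature with\\ Control Variates and Importance Sampling}
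\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive importance sampling with control variates yields a quadrature rule that can be reused for any number of integrands. We ask how accurate it is over a whole class of them when the importance weights only satisfy a moment condition $\E[w^2\rho(w)]\le c$. For a sampler fixed in advance, a finite variance gives the rate $n^{-1/2}$. For a sampler that evolves over $T$ stages, we show that the worst-case uniform error is larger by the factor $(\sum_{0\le k<T\wedge\log_2 n}1/\rho(2^k))^{1/2}$, up to constants. The upper bound covers every policy and every class with a finite uniform entropy integral. The lower bound covers every target and every choice of bounded control variates. Hence the uniform root-$n$ rate holds for all policies if and only if $\int_1^\infty \diff u/(u\rho(u))<\infty$. When this test fails, there is a policy that converges to the target in $\chi^2$-divergence and gives every bounded integrand the oracle central limit theorem, while $\sqrt n$ times the Kolmogorov error tends to infinity.
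\end{abstract}

\section{Introduction}

The output of a sequential simulation is rarely used for a single integral. Distribution functions, quantiles and optimal Bayesian decisions each involve infinitely many integrands, and the relevant one is selected after the particles have been seen. Such uses require a bound that is uniform over the integrands. This paper determines how much uniform accuracy can be lost by letting the sampler depend on the past.

\textbf{The AISCV rule.}
Let $f$ be a probability density on $\reals^d$ and write $Pg=\int gf\,\diff\lambda$. In adaptive importance sampling (AIS), particle $X_i$ is drawn from a density $q_{i-1}$ chosen in view of the earlier particles, and it receives the weight $w_i=f(X_i)/q_{i-1}(X_i)$. Leluc, Portier, Zhuman and Segers \cite{LPZS} add control variates by weighted least squares. They show that the resulting AISCV estimate $I_n(g)$ is a quadrature rule whose weights are free of $g$, and they bound its error for one integrand at a time when the $w_i$ are bounded. We study instead
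\[
\Delta_n(\cG)=\sup_{g\in\cG}|I_n(g)-Pg|
\]
for a class $\cG$, and we allow unbounded weights.

\textbf{Uniform error bounds.}
Central limit theorems for AIS with a fixed integrand are given in \cite{DP18,DP21}. For independent draws from $f$, control variates are analysed uniformly over Vapnik--Chervonenkis (VC) classes in \cite{PPS}. For general martingales, uniform convergence is governed by sequential complexities \cite{RST}, which give no useful bound even for half-lines. The closest result for importance-weighted sums that we know of is the maximal inequality in \cite{Bibaut}. It requires deterministic bounds on the weights and is stated in terms of bracketing entropy.

\textbf{Smoothed adversaries.}
A related problem arises in online learning when an adversary picks densities that are bounded above \cite{HRS,BDGR}; see \cite{BSR} for more general constraints. There, the data are coupled with an independent sample, and ordinary complexities suffice up to logarithms. For real-valued classes, the bound in \cite[Theorem~3]{BDGR} has a factor of at least $\log^{5/2}n$. The effect studied here is at most $\sqrt{\log n}$, so its analysis cannot afford any such factor.

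\textbf{Main result.}
Suppose that $\E[w_i^2\rho(w_i)]\le c$ for a nondecreasing function $\rho$, and that the policy has $T$ stages. For classes of sets of VC dimension of order $v$, the worst-case order of $\Delta_n(\cG)$ is
\begin{equation}\label{eq:rate}
\Bigl(\frac vn\sum_{k=0}^{L-1}\frac1{\rho(2^k)}\Bigr)^{1/2},
\qquad L=T\wedge\lceil\log_2n\rceil .
\end{equation}
With no limit on the number of stages, this gives the following rates.
\begin{center}
\begin{tabular}{lcc}
\toprule
Bounded moment & Densities fixed in advance & Adaptive policy\\
\midrule
$\E[w^2]$ & $\sqrt{v/n}$ & $\sqrt{v\log(n)/n}$\\
$\E[w^2\log_+w]$ & $\sqrt{v/n}$ & $\sqrt{v\log(\log n)/n}$\\
$\E[w^2(\log_+w)^{1+\delta}]$, $\delta>0$ & $\sqrt{v/n}$ & $\sqrt{v/n}$\\
\bottomrule
\end{tabular}
\end{center}
The upper bound is non-asymptotic, applies to real-valued classes, and involves the integrands only through their residuals. The lower bound shows that control variates cannot remove the loss. The two combine into an integral test for the functional central limit theorem. The main tool is a maximal inequality for martingale multipliers that uses ordinary covering numbers and contains no logarithm of the sample size.

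\textbf{Outline.}
Section~\ref{sec:prelim} fixes the framework. Section~\ref{sec:bisect} describes the policy behind the lower bounds. The theorems are stated in Section~\ref{sec:theory}, followed by practical consequences in Section~\ref{sec:practice} and limitations in Section~\ref{sec:discussion}. Proofs are in the appendices.

\section{Preliminaries on the quadrature rule}\label{sec:prelim}

The letter $C$ denotes a universal constant that may change from line to line.

\textbf{Adaptive importance sampling.}
Let $\cF_i=\sigma(X_1,\dots,X_i)$. A \emph{policy} is a sequence of densities $q_i$, depending measurably on $X_1,\dots,X_i$ and positive on $\{f>0\}$, such that $X_{i+1}$ has density $q_i$ given $\cF_i$. It has $T$ \emph{stages} if $\{1,\dots,n\}$ splits into at most $T$ deterministic intervals on each of which $i\mapsto q_{i-1}$ is constant. The value $T=\infty$ imposes no restriction. For each bounded $u$, the sum
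\[
M_n(u)=\sum_{i=1}^n\bigl(w_iu(X_i)-Pu\bigr)
\]
is a martingale.

\textbf{Control variates.}
Let $h=(h_1,\dots,h_m)^\top$ vanish outside $\{f>0\}$, with $Ph=0$ and $G=P(hh^\top)$ invertible. The estimate $I_n(g)$ is the intercept in the least-squares regression of $g(X_i)$ on $h(X_i)$ with weights $w_i$. The case $m=0$ is normalized AIS. Put
\[
\phi=(\phi_0,\dots,\phi_m)^\top=\begin{pmatrix}1\\G^{-1/2}h\end{pmatrix},\qquad
B=\sup_x\|\phi(x)\|_2^2,\qquad
\hat G_n=\frac1n\sum_{i=1}^nw_i\phi(X_i)\phi(X_i)^\top .
\]
Thus $B\ge m+1$, and $B-1$ is the leverage bound of \cite{LPZS}. Let $e=(1,0,\dots,0)^\top$. When $\hat G_n$ is invertible,
\begin{equation}\label{eq:rule}
I_n(g)=\frac1n\sum_{i=1}^nw_i\,e^\top\hat G_n^{-1}\phi(X_i)\,g(X_i).
\end{equation}
This is the case on the event
\[
\Omega_n=\bigl\{\|\hat G_n-\Id\|_F\le\tfrac12,\ \ \|(\hat G_n-\Id)e\|_2\le\tfrac12B^{-3/2}\bigr\},
\]
where $\|\cdot\|_F$ is the Frobenius norm. The \emph{residual} of $g$ is $\varepsilon_g=g-\phi^\top P(\phi g)$, and $\cE=\{\varepsilon_g:g\in\cG\}$.

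\textbf{Classes of integrands.}
All classes consist of uniformly bounded measurable functions. To make suprema measurable, each member is assumed to be a pointwise limit of members of a countable subclass. We write $\|\cdot\|_\cU$ for the supremum of the absolute value over $u\in\cU$. The uniform entropy integral is
\[
J(\cU)=\int_0^\infty\sup_Q\sqrt{\log \mathsf N(\cU\cup\{0\},L_2(Q),r)}\,\diff r .
\]
Here $Q$ ranges over finitely supported probability measures, and $\mathsf N$ is the number of closed balls of radius $r$ needed for a cover. For points $z_i$, numbers $t_i$ and independent uniform signs $\epsilon_i$,
\begin{equation}\label{eq:J}
\sup_{u\in\cU}\|u\|_\infty\le3J(\cU),\qquad
\E\Bigl\|\sum_i\epsilon_it_iu(z_i)\Bigr\|_\cU\le CJ(\cU)\|t\|_2,\qquad
J(\cE)\le CBJ(\cG).
\end{equation}
The first inequality follows by taking a point mass for $Q$. The second is Dudley's inequality \cite[Corollary~2.2.8]{VW}. For the third, cover separately $\cG$ and the ball of radius $3J(\cG)$ in $\reals^{m+1}$, which contains the vectors $P(\phi g)$.

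For a class $\cU$ of functions with $Pu=0$, and independent $Y_i$ with density $f$, put
\[
\Dor_N(\cU)=\E\Bigl\|\frac1N\sum_{i=1}^Nu(Y_i)\Bigr\|_\cU .
\]
Then $\Dor_N(\cE)$ is the uniform error of an oracle that draws $N$ points from the target and knows the optimal coefficients. Symmetrization and \eqref{eq:J} give $\Dor_N(\cU)\le CJ(\cU)/\sqrt N$.

Our test class $\cG_v$ consists of the functions $x\mapsto\one\{x_1\in A\}$, where $A$ is a union of at most $v$ intervals. Its VC dimension is $2v$, so $J(\cG_v)\le C\sqrt v$ \cite[Theorem~2.6.4]{VW}.

\section{Aligning errors by bisection}\label{sec:bisect}

\textbf{The policy.}
Let $F$ be the distribution function of the first coordinate under $f$, and let $U(x)=F(x_1)$. Under $f$, the variable $U$ is uniform on $[0,1]$. Algorithm~\ref{alg} undersamples a short interval of values of $U$ and observes whether its mass has been overestimated. If so, it moves to the right of that interval, and otherwise to the left. The half-line that ends at the final position contains exactly those undersampled intervals whose error was positive. The algorithm runs $v$ such searches in parallel. Following the signs of random fluctuations down a binary tree is a standard device for lower bounds in online learning \cite{BPS,HRS}, and a bisection attack on random sampling appears in \cite{BY}.

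\begin{algorithm}[h]
\caption{Bisection policy}\label{alg}
\begin{algorithmic}[1]
\Require integers $v,D\ge1$; mass $p_0\in(0,1/200]$; weights $K_k\ge1$ and stage lengths $n_k$ for $0\le k<D$
\State Split $[0,2p_0)$ into $v$ equal half-open intervals $\cI_{0,1},\dots,\cI_{0,v}$
\For{$k=0,\dots,D-1$}
\State Let $\cH_{k,l}$ be the middle half of $\cI_{k,l}$; then $\cH_k=\bigcup_l\cH_{k,l}$ has length $p_k=4^{-k}p_0$
\State Put $q=f/K_k$ on $\{U\in\cH_k\}$ and $q=f/\omega_k$ elsewhere, where $\omega_k=(1-p_k)/(1-p_k/K_k)\le1$
\State Draw $n_k$ particles from $q$, and let $N_{k,l}$ count those with $U\in\cH_{k,l}$
\State Put $Z_{k,l}=K_kN_{k,l}-n_kp_k/v$
\State Let $\cI_{k+1,l}$ be the right quarter of $\cI_{k,l}$ if $Z_{k,l}>0$, and its left quarter otherwise
\EndFor
\State\Return $A=\bigcup_l[\inf\cI_{0,l},\inf\cI_{D,l})$ and $g_A=\one\{U\in A\}\in\cG_v$
\end{algorithmic}
\end{algorithm}

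\textbf{Accumulated error.}
Put $s_k=p_kK_k$, $S=\sum_ks_k$ and $n=\sum_kn_k$. A particle of stage $k$ satisfies
\begin{equation}\label{eq:chi}
\E[(w_i-1)^2\mid\cF_{i-1}]=s_k+(1-p_k)\omega_k-1\le s_k .
\end{equation}
The variance for a fixed integrand thus involves an average of the $s_k$. The error for $g_A$ involves their sum.

\begin{proposition}[Effect of bisection]\label{prop:bisect}
Suppose that $n_k\ge ns_k/(4S)$ and $n_kp_k\ge vK_k$ for all $k$. Then $M_n(g_A)=\Gamma+R$, where
\begin{align*}
\E\Gamma&\ge\tfrac1{14}\sqrt{vnS},& (\E\Gamma^2)^{1/2}&\le\sqrt{vnS},\\
|\E R|&\le4p_0\sqrt{nS},& (\E R^2)^{1/2}&\le4p_0\sqrt{nS}+2\sqrt{np_0}.
\end{align*}
If $v=1$, then also $\var\Gamma\le n\max_ks_k$.
\end{proposition}

\section{Theoretical properties of the uniform error}\label{sec:theory}

The first condition replaces boundedness of the weights by a bound on one of their moments, averaged over time and over the randomness of the policy.

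\begin{assumption}[Weights]\label{as:w}
There are a constant $c\ge2$ and a nondecreasing function $\rho$ on $[0,\infty)$, with $1\le\rho(u)\le u\vee1$, such that $n^{-1}\sum_{i=1}^n\E[w_i^2\rho(w_i)]\le c$.
\end{assumption}

The choice $\rho\equiv1$ bounds the average $\chi^2$-divergence between target and sampler. The choice $\rho(u)=u\vee1$ is a third moment, and it is implied by the domination condition of \cite{LPZS}. The second condition is taken over from that paper.

\begin{assumption}[Control variates]\label{as:h}
The matrix $G$ is invertible and $B<\infty$.
\end{assumption}

For a level $a\ge1$, define
\[
\Lambda(a)=\sum_{k=0}^{L-1}\frac1{\rho(a\vee2^k)},\qquad L=T\wedge\lceil\log_2n\rceil .
\]
This quantity measures the harm that can be done by the weights above $a$.

\begin{theorem}[Upper bound]\label{th:upper}
Let Assumptions~\ref{as:w} and~\ref{as:h} hold for a policy with $T$ stages. Then $\prob(\Omega_n)\ge1-8cB^4/n$ and, for every class $\cG$ and every $a\in[2,n]$,
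\[
\E\bigl[\Delta_n(\cG)\one_{\Omega_n}\bigr]\le20\,\Dor_{\lceil n/a\rceil}(\cE)+C\,J(\cE)\sqrt{\frac{c\,\Lambda(a)}n}.
\]
\end{theorem}

The first term does not involve the policy. A term with the same dependence on $c$, $\rho$, $T$ and $a$ as the second one is unavoidable, whatever the target and the control variates.

\begin{theorem}[Lower bound]\label{th:lower}
There are universal constants $C_0,\kappa>0$ with the following property. Take any density $f$, any control variates satisfying Assumption~\ref{as:h}, any $c$ and $\rho$ as in Assumption~\ref{as:w}, and any $T,v\ge1$. If $a\ge C_0(cB)^4$ and $n\ge64v^2a^2$, there is a policy with $T$ stages such that $\E[w_i^2\rho(w_i)\mid\cF_{i-1}]\le c$ for all $i$ and
\[
\prob\Bigl(\Omega_n\cap\Bigl\{\Delta_n(\cG_v)\ge\kappa\sqrt{\frac{c\,v\,\Lambda(a)}n}\Bigr\}\Bigr)\ge\kappa .
\]
\end{theorem}

\begin{corollary}[Worst-case rate]\label{cor}
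Under Assumption~\ref{as:h}, there are $c_1,c_2,n_0>0$, depending only on $c$ and $B$, such that for all $\rho$, $T$, $v$ and $n\ge n_0v^2$,
\[
c_1\sqrt{v\Lambda(1)/n}\le\sup\E\bigl[\Delta_n(\cG_v)\one_{\Omega_n}\bigr]\le c_2\sqrt{v\Lambda(1)/n}.
\]
The supremum is over the policies with $T$ stages that satisfy Assumption~\ref{as:w}.
\end{corollary}

The policy in Theorem~\ref{th:lower} depends on $n$. The next result concerns a single policy that runs forever.

\begin{theorem}[Integral test]\label{th:test}
Fix $f$, control variates satisfying Assumption~\ref{as:h}, and $c$ and $\rho$ as in Assumption~\ref{as:w}.
\begin{enumerate}
\item[(i)] Suppose that $\int_1^\infty\diff u/(u\rho(u))<\infty$. If a policy satisfies Assumption~\ref{as:w} for all $n$ and $J(\cG)<\infty$, then $g\mapsto\sqrt n(I_n(g)-Pg)$ is asymptotically tight in $\ell^\infty(\cG)$. In particular $\Delta_n(\cG)=O_\prob(n^{-1/2})$, and the process converges weakly whenever its finite-dimensional distributions do.
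\item[(ii)] Suppose that the integral is infinite. There is a policy with $\E[w_i^2\rho(w_i)\mid\cF_{i-1}]\le c$ and $\E[(w_i-1)^2\mid\cF_{i-1}]\to0$ surely, such that
\[
\sqrt n\,(I_n(g)-Pg)\rightsquigarrow\mathcal N(0,P\varepsilon_g^2)\quad\text{for every bounded measurable }g,
\]
and yet
\[
\sqrt n\,\sup_{t\in\reals}\bigl|I_n(\one\{x_1\le t\})-F(t)\bigr|\to\infty\quad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

\begin{remark}[The loss comes from feedback]
If the densities $q_i$ are deterministic, the particles are independent. Symmetrization and \eqref{eq:J} then give $\E\|M_n\|_\cU\le CJ(\cU)\sqrt{cn}$ with $\rho\equiv1$, however often the density changes. Step~3 in Appendix~\ref{app:upper} transfers this to the quadrature rule, which gives the middle column of the table in the introduction.
\end{remark}

\begin{remark}[When control variates help]
Suppose that the integral is finite. Consider a sequence of control spaces along which $J(\cE)$ stays bounded and the oracle constant $\limsup_N\sqrt N\Dor_N(\cE)$ tends to zero. Theorem~\ref{th:upper}, with $a$ large, shows that $\limsup_n\sqrt n\,\E[\Delta_n(\cG)\one_{\Omega_n}]$ tends to zero too, for every admissible policy. If $\rho\equiv1$, on the other hand, then $\Lambda(a)=L$ for all $a$. For fixed $c$ and $v$, no control variates with $B=o(n^{1/8})$ then improve the worst-case order that normalized AIS already achieves on $\cG_v$.
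\end{remark}

\section{Practical considerations}\label{sec:practice}

\textbf{Samplers without a defensive component.}
Let $f$ be standard Gaussian and let $q_i$ be Gaussian with identity covariance and mean $\mu_i$. The weights are unbounded unless $\mu_i=0$, but their conditional third moment is $\exp(3\|\mu_i\|_2^2)$. If the means stay in a bounded set, Theorem~\ref{th:test}(i) applies to any update rule. The update need not be continuous or convergent, and the class need not admit finite brackets.

\textbf{Allocation policy.}
Suppose only that $\E w_i^2\le c$ for all $i$. Given the past, a stage of length $n_t$ is an independent sample, so \eqref{eq:J} gives $\E\|M_n\|_\cU\le CJ(\cU)\sqrt c\sum_t\sqrt{n_t}$. Doubling the stage lengths therefore restores the root-$n$ rate. When $\rho\equiv1$, the lower bound is attained with stages of nearly equal lengths.

\section{Discussion}\label{sec:discussion}

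A finite variance of the weights controls each integral separately, and it controls a class of integrals when the sampler is fixed in advance. With feedback, the exact requirement is the integral test of Theorem~\ref{th:test}, and \eqref{eq:rate} gives the loss after any number of stages.

The lower bounds are worst-case statements. The bisection policy is built from $f$ in order to do harm, and we do not claim that customary update rules behave like it. The upper bound concerns bounded classes and holds in expectation on $\Omega_n$. The powers of $B$ in the conditions on $n$ have not been optimized.

\begin{thebibliography}{99}
\bibitem{AHHM} N. Alon, S. Hanneke, R. Holzman and S. Moran (2021). A theory of PAC learnability of partial concept classes. \emph{FOCS}.
\bibitem{AAV} A. Asadi, E. Abbe and S. Verd\'u (2018). Chaining mutual information and tightening generalization bounds. \emph{NeurIPS}.
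\bibitem{AB} J.-Y. Audibert and O. Bousquet (2007). Combining PAC-Bayesian and generic chaining bounds. \emph{J. Mach. Learn. Res.} 8.
\bibitem{BPS} S. Ben-David, D. P\'al and S. Shalev-Shwartz (2009). Agnostic online learning. \emph{COLT}.
\bibitem{BY} O. Ben-Eliezer and E. Yogev (2020). The adversarial robustness of sampling. \emph{PODS}.
\bibitem{Bibaut} A. Bibaut, A. Chambaz, M. Dimakopoulou, N. Kallus and M. van der Laan (2021). Risk minimization from adaptively collected data: guarantees for supervised and policy learning. arXiv:2106.01723.
\bibitem{BSR} M. Blanchard, A. Shetty and A. Rakhlin (2026). Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585.
\bibitem{BDGR} A. Block, Y. Dagan, N. Golowich and A. Rakhlin (2022). Smoothed online learning is as easy as statistical learning. arXiv:2202.04690.
\bibitem{CR} G. Casella and C. P. Robert (1996). Rao-Blackwellisation of sampling schemes. \emph{Biometrika} 83.
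\bibitem{Delyon} B. Delyon (2009). Exponential inequalities for sums of weakly dependent variables. \emph{Electron. J. Probab.} 14.
\bibitem{DP18} B. Delyon and F. Portier (2018). Asymptotic optimality of adaptive importance sampling. arXiv:1806.00989.
\bibitem{DP21} B. Delyon and F. Portier (2021). Safe adaptive importance sampling: a mixture approach. \emph{Ann. Statist.} 49.
\bibitem{FS} Y. Freund and R. E. Schapire (1997). A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. System Sci.} 55.
\bibitem{HRS} N. Haghtalab, T. Roughgarden and A. Shetty (2021). Smoothed analysis with adaptive adversaries. \emph{FOCS}.
\bibitem{HH} P. Hall and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\bibitem{HLW} D. Haussler, N. Littlestone and M. K. Warmuth (1994). Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform. and Comput.} 115.
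\bibitem{LT} M. Ledoux and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem{LPZS} R. Leluc, F. Portier, A. Zhuman and J. Segers (2022). A quadrature rule combining control variates and adaptive importance sampling. \emph{NeurIPS}. arXiv:2205.11890.
\bibitem{LCW} J. S. Liu, R. Chen and W. H. Wong (1998). Rejection control and sequential importance sampling. \emph{J. Amer. Statist. Assoc.} 93.
\bibitem{Long} P. M. Long (2001). On agnostic learning with $\{0,*,1\}$-valued and real-valued hypotheses. \emph{COLT}.
\bibitem{PPS} V. Plassier, F. Portier and J. Segers (2020). Risk bounds when learning infinitely many response functions by ordinary linear regression. arXiv:2006.09223.
\bibitem{RST} A. Rakhlin, K. Sridharan and A. Tewari (2015). Sequential complexities and uniform martingale laws of large numbers. \emph{Probab. Theory Related Fields} 161.
\bibitem{RV} M. Rudelson and R. Vershynin (2006). Combinatorics of random processes and sections of convex bodies. \emph{Ann. of Math.} 164.
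\bibitem{VW} A. W. van der Vaart and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{thebibliography}

\appendix

\section{Auxiliary results}

The variance of a martingale indexed by a class is measured by a \emph{random} norm $L_2(Q)$, so a net for that norm cannot be chosen in advance. We construct approximations that depend on $Q$, but whose laws are dominated by a measure that does not.

\subsection{Lemmas on prediction and coding}

The first lemma is the one-inclusion predictor of \cite{HLW}, in its known extension to partially defined functions \cite{Long,AHHM}. We use the following theorem from \cite{HLW}. Take a family of sign vectors of VC dimension at most $D$, and join two vectors when they differ in exactly one coordinate. This graph has an orientation with all out-degrees at most $D$.

\begin{lemma}[Prediction]\label{lem:predict}
Let $\cP\subset\{-1,0,1\}^N$. Suppose that no set of more than $D$ coordinates carries all $\pm1$ patterns as restrictions of members of $\cP$. For each $k\ge0$ there is a map, depending only on $\cP$, from $(\{1,\dots,N\}\times\{-1,0,1\})^k$ to $\{-1,1\}^N$ with the following property. For every $\chi\in\cP$ and every probability measure $Q$ on $\{1,\dots,N\}$, if $x_1,\dots,x_k$ are independent with law $Q$, the image $p$ of $(x_l,\chi(x_l))_{l\le k}$ satisfies
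\[
\E\,Q(\chi p=-1)\le D/(k+1).
\]
\end{lemma}

\begin{proof}
For a set $S$ of coordinates, let $\cP_S$ consist of the restrictions to $S$ of the members of $\cP$ that vanish nowhere on $S$. Orient its graph as above, once and for all. To define $p(x)$, let $S$ consist of $x$ and the sample points with a nonzero label. At most two vectors in $\cP_S$ agree with those labels. If there is one, use its value at $x$. If there are two, they span an edge, and we use the value of its head. If there is none, use $+1$.

Now take $k+1$ points labelled by $\chi$ and predict each from the others. An error can occur only at an unrepeated point where $\chi\ne0$. All such points lead to the same $S$, and distinct errors correspond to distinct edges leaving $\chi|_S$. There are thus at most $D$ errors, and exchangeability gives the claim.
\end{proof}

The next lemma transmits a function digit by digit, each digit being learned by boosting \cite{FS}. Let $\cU\subset[-\gamma_0,\gamma_0]^N$ and $\gamma_i=(2/3)^i\gamma_0$. Let $D_i$ be the fat-shattering dimension of $\cU$ at margin $\gamma_i/3$. This is the largest size of a set $S$ admitting $s\in\reals^S$ such that, for each $\sigma\in\{-1,1\}^S$, some $u_\sigma\in\cU$ satisfies $\sigma(u_\sigma-s)\ge\gamma_i/3$ on $S$.

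\begin{lemma}[Coding]\label{lem:code}
For each $j\ge1$ there is a finitely supported probability measure $\pi_j$ on $\reals^N$ with the following property. Let $u\in\cU$, and let $Q$ be a probability measure on $\{1,\dots,N\}$ with all atoms at most $R/N$. There is a random vector $\hat u$ whose law is at most $\exp(\kappa_j)\pi_j$ and for which $\E\,Q(u-\hat u)^2\le5\gamma_j^2$, where
\[
\kappa_j=C\log(\mathrm eR)\sum_{i=0}^{j-1}(j-i)^2D_i .
\]
\end{lemma}

\begin{proof}
\emph{Construction.} Start from $u_0=0$. Given $u_i$ with $i<j$, consider the family
\[
\cP_i=\bigl\{\sign(u'-u_i)\,\one\{|u'-u_i|\ge\gamma_i/3\}:u'\in\cU\bigr\},
\]
and let $\chi_i$ be the member given by $u'=u$. Lemma~\ref{lem:predict} applies to $\cP_i$ with $D=D_i$.

Put $Z_0\equiv1$ and run $j-i$ rounds. In round $l$, draw $100D_i$ independent points from $Z_{l-1}Q/Q(Z_{l-1})$, label them by $\chi_i$, and let $p_l$ be the resulting predictor. Set $Z_l=10Z_{l-1}$ where $\chi_ip_l=-1$, and $Z_l=Z_{l-1}/10$ elsewhere. Let $\sigma_i$ be the majority vote of $p_1,\dots,p_{j-i}$, with ties resolved as $+1$. Put $u_{i+1}=u_i+\gamma_i\sigma_i/3$. The output is $\hat u=u_j$.

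\emph{Accuracy.} By Lemma~\ref{lem:predict}, $\E Q(Z_l)\le(\frac{10}{100}+\frac1{10})\E Q(Z_{l-1})$. Where $\chi_i\sigma_i=-1$, at least half of the predictors are wrong, so $Z_{j-i}\ge1$. Hence
\[
\E\,Q(\chi_i\sigma_i=-1)\le5^{-(j-i)}.
\]
At any coordinate where $|u-u_i|\le\gamma_i$ and $\chi_i\sigma_i\ne-1$, we have $|u-u_{i+1}|\le2\gamma_i/3=\gamma_{i+1}$. A coordinate with no wrong digit therefore has final error at most $\gamma_j$. If its first wrong digit has index $i$, the final error is at most $\gamma_i+\sum_{l\ge i}\gamma_l/3=2\gamma_i$. It follows that
\[
\E\,Q(u-\hat u)^2\le\gamma_j^2+4\sum_{i<j}\gamma_i^25^{-(j-i)}\le\gamma_j^2\Bigl(1+4\sum_{r\ge1}(9/20)^r\Bigr)\le5\gamma_j^2 .
\]

\emph{Domination.} The labelled points form a word of fixed length over an alphabet of size $3N$. The output is a function of this word, and that function involves neither $u$ nor $Q$. Let $\pi_j$ be the image under it of the uniform law on words. Since $10^{-l}\le Z_l\le10^l$, a letter drawn for digit $i$ has conditional probability at most $100^{j-i}R/N$. The law of the word thus has a density with respect to the uniform law whose logarithm is at most
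\[
\sum_{i<j}100D_i(j-i)\log(3\cdot100^{j-i}R)\le\kappa_j .\qedhere
\]
\end{proof}

\subsection{An inequality for martingale multipliers}

We chain the random approximations by a change of measure, as in \cite{AB,AAV}, using an exponential supermartingale of the type found in \cite{Delyon}. For independent signs, a bound by fat-shattering dimensions with no extra logarithm is due to \cite{RV}.

\begin{lemma}[Martingale multipliers]\label{lem:mult}
Let $z_1,\dots,z_N$ be fixed points. Let $\eta_1,\dots,\eta_N$ be martingale differences for a filtration $(\cA_i)$, with $|\eta_i|\le K$. For every $V\in(0,K^2]$,
\[
\E\Bigl\|\sum_{i=1}^N\eta_iu(z_i)\Bigr\|_\cU\le CJ(\cU)\Bigl\{\Bigl(NV+\sum_{i=1}^N\E\eta_i^2\Bigr)\log\frac{\mathrm eK^2}V\Bigr\}^{1/2}.
\]
\end{lemma}

\begin{proof}
View $\cU$ as a subset of $\reals^N$ and write $\Sigma(y)=\sum_i\eta_iy(i)$. By monotone convergence, we may assume that $\cU$ is finite and contains $0$. Since the signs of the $\eta_i$ can be reversed, it suffices to bound $\E\Sigma(u^*)$, where $u^*$ maximizes $\Sigma$ over $\cU$.

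Let $\mu$ be the random measure with atoms $\mu_i=V+\eta_i^2+\E[\eta_i^2\mid\cA_{i-1}]$ and total mass $|\mu|$. Then $\E|\mu|=NV+2\sum_i\E\eta_i^2$. The atoms of $Q=\mu/|\mu|$ are at most $R/N$ with $R=3K^2/V$. The inequality $\exp(x-x^2/2)\le1+x+x^2/2$ holds for all real $x$. By successive conditioning, it gives
\begin{equation}\label{eq:super}
\E\exp\{t\Sigma(y)-t^2\mu(y^2)/2\}\le1\qquad\text{for all fixed }y\in\reals^N\text{ and }t>0 .
\end{equation}

Given $\cA_N$, draw independently the vectors $\hat u_1,\hat u_2,\dots$ that Lemma~\ref{lem:code} associates with $(u^*,Q)$ for $j=1,2,\dots$. Put $\hat u_0=0$ and $y_j=\hat u_j-\hat u_{j-1}$. Then $\E\mu(y_j^2)\le C\gamma_j^2\E|\mu|$. The conditional law of $y_j$ is at most $\exp(2\kappa_j)$ times a nonrandom probability measure. Integrating \eqref{eq:super} against that measure yields
\[
\E\exp\{t\Sigma(y_j)-t^2\mu(y_j^2)/2\}\le\exp(2\kappa_j).
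\]
Jensen's inequality and optimization over $t$ give $\E\Sigma(y_j)\le C\gamma_j\sqrt{\kappa_j\E|\mu|}$. Moreover, $\E\Sigma(u^*-\hat u_j)^2\le5N\gamma_j^2\E|\mu|\to0$ by the Cauchy--Schwarz inequality. Therefore
\begin{align*}
\E\Sigma(u^*)&\le C\sqrt{\log(\mathrm eR)\,\E|\mu|}\ \sum_{i\ge0}\sqrt{D_i}\sum_{j>i}(j-i)\gamma_j\\
&\le C\sqrt{\log(\mathrm eR)\,\E|\mu|}\ \sum_{i\ge0}\gamma_i\sqrt{D_i}.
\end{align*}

It remains to bound the last sum by $CJ(\cU)$. Take $S$ and $s$ as in the definition of $D_i\ge1$, and put the uniform measure on $S$. If $u_\sigma$ is within $L_2$-distance $\gamma_i/6$ of a vector $y$, then $\sigma$ differs from the sign pattern of $y-s$ in at most $D_i/4$ places. By Hoeffding's inequality, this holds for a fraction at most $\exp(-D_i/8)$ of the patterns. Hence $D_i\le8\sup_{Q'}\log\mathsf N(\cU,L_2(Q'),\gamma_i/6)$. Integration over the intervals $(\gamma_{i+1}/6,\gamma_i/6]$, which have length $\gamma_i/18$, completes the proof.
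\end{proof}

\section{Additional properties of the quadrature rule}

\begin{lemma}[Expansion of the rule]\label{lem:expand}
Under Assumptions~\ref{as:w} and~\ref{as:h}, $\prob(\Omega_n^c)\le8cB^4/n$. On $\Omega_n$ there is a vector $b_n$, with $\|b_n\|_2\le B^{-3/2}$ and $\E[\|b_n\|_2^2\one_{\Omega_n}]\le4cB/n$, such that for all $g$,
\begin{align}
n(I_n(g)-Pg)&=M_n(g)+\sum_{i=1}^nw_i\,b_n^\top\phi(X_i)\,g(X_i)\label{eq:exp1}\\
&=M_n(\varepsilon_g)+\sum_{j=0}^mb_{n,j}M_n(\phi_j\varepsilon_g).\label{eq:exp2}
\end{align}
\end{lemma}

\begin{proof}
Orthogonality of martingale differences gives $\E\|\hat G_n-\Id\|_F^2\le cB^2/n$ and $\E\|(\hat G_n-\Id)e\|_2^2\le cB/n$. Markov's inequality then bounds $\prob(\Omega_n^c)$. On $\Omega_n$, put $b_n=\hat G_n^{-1}e-e=\hat G_n^{-1}(\Id-\hat G_n)e$. Then $\|b_n\|_2\le2\|(\hat G_n-\Id)e\|_2$, and \eqref{eq:exp1} follows from \eqref{eq:rule}. The rule is exact on the span of $\phi$, so $I_n(g)-Pg=I_n(\varepsilon_g)$. Since $P(\phi\varepsilon_g)=0$, applying \eqref{eq:exp1} to $\varepsilon_g$ gives \eqref{eq:exp2}.
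\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Proposition~\ref{prop:bisect}}

The interval $\cH_{k,l}$ lies in $A$ if $Z_{k,l}>0$ and is disjoint from $A$ otherwise. Thus $M_n(g_A)=\Gamma+\sum_kR_k$, where $\Gamma=\sum_{k,l}Z_{k,l}^+$ and
\[
R_k=\omega_k\,\#\{i\text{ in stage }k:U(X_i)\in A\setminus\cH_k\}-n_k|A\setminus\cH_k| .
\]

Given the past, $N_{k,l}$ is binomial with $n_k$ trials and success probability $p_k/(vK_k)\le1/2$. Its mean is at least $1$, so its variance $\sigma^2$ is at least $1/2$. Its fourth central moment is then at most $3\sigma^4+\sigma^2\le5\sigma^4$. We have $n_ks_k/(2v)\le\E Z_{k,l}^2\le n_ks_k/v$, and H\"older's inequality gives
\[
\E Z_{k,l}^+=\tfrac12\E|Z_{k,l}|\ge\tfrac1{2\sqrt5}(\E Z_{k,l}^2)^{1/2}\ge\tfrac17\sqrt{n_ks_k/v}.
\]
The bound on $\E\Gamma$ follows from $n_k\ge ns_k/(4S)$. The inequalities of Minkowski and Cauchy--Schwarz give $(\E\Gamma^2)^{1/2}\le\sum_k\sqrt{vn_ks_k}\le\sqrt{vnS}$. The conditional law of the counts of a stage does not depend on the past, so different stages have independent counts. For $v=1$ this gives $\var\Gamma\le\sum_kn_ks_k$.

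Now condition on all the counts, which determine all the intervals. For the particles that missed the set $\cH_k$ of their stage, the values $U(X_i)$ are then independent and uniform on the complements of these sets. Hence
\[
\E[R_k\mid\text{counts}]=-\frac{|A\setminus\cH_k|}{K_k-p_k}\sum_lZ_{k,l},
\qquad
\var\Bigl(\sum_kR_k\Bigm|\text{counts}\Bigr)\le\sum_k\frac{n_k|A|}{1-p_k}\le4np_0 ,
\]
because $|A|\le2p_0$. The fraction in the first formula is at most $4p_0$. Since $\sum_lN_{k,l}$ is binomial, $\E(\sum_lZ_{k,l})^2\le n_ks_k$. The conditional mean of $R=\sum_kR_k$ therefore has $L_2$-norm at most $4p_0\sqrt{nS}$. Both bounds on $R$ follow. \qed

\subsection{Proof of Theorem~\ref{th:upper}}\label{app:upper}

Steps 1 and 2 show that, for every class $\cU$ of functions with $Pu=0$,
\begin{equation}\label{eq:max}
\E\|M_n\|_\cU\le4n\,\Dor_{\lceil n/a\rceil}(\cU)+CJ(\cU)\sqrt{cn\Lambda(a)} .
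\end{equation}

\paragraph{Step 1: Coupling with an independent sample.}
We use rejection control at level $a$ \cite{LCW} and undo it by conditioning, as in \cite{CR}. This plays the role of the coupling in \cite{HRS,BDGR}.

Take independent variables $Y_i$ with density $f$ and $V_i,V_i'$ uniform on $[0,1]$. Let $\mathcal B_i$ be the $\sigma$-field generated by those of index at most $i$. Given $X_1,\dots,X_{i-1}$, put
\[
W_i=a\vee\frac{f(Y_i)}{q_{i-1}(Y_i)},\qquad\zeta_i=\one\{V_i\le1/W_i\},\qquad\xi_i=\one\{V_i\le1/a\}.
\]
If $\zeta_i=1$, set $X_i=Y_i$. Otherwise use $V_i'$ to draw $X_i$ from the density proportional to $(q_{i-1}-f/a)_+$.

Given $\mathcal B_{i-1}$, the sub-density of $X_i$ is $q_{i-1}\wedge(f/a)$ on $\{\zeta_i=1\}$ and $(q_{i-1}-f/a)_+$ on $\{\zeta_i=0\}$. The particles thus follow the policy. Multiplying these sub-densities over $i$ shows that $\prob(\zeta_i=1\mid\cF_n)=1\wedge(w_i/a)$. Consequently
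\[
\E[W_i\zeta_iu(Y_i)\mid\cF_n]=(a\vee w_i)\bigl(1\wedge\tfrac{w_i}a\bigr)u(X_i)=w_iu(X_i).
\]
With $\eta_i=W_i\zeta_i-a\xi_i$, Jensen's inequality gives
\begin{equation}\label{eq:split}
\E\|M_n\|_\cU\le a\,\E\Bigl\|\sum_i\xi_iu(Y_i)\Bigr\|_\cU+\E\Bigl\|\sum_i\eta_iu(Y_i)\Bigr\|_\cU .
\end{equation}

Let $\cA_0=\sigma(Y_i,\xi_i:i\le n)$ and $\cA_i=\cA_0\vee\mathcal B_i$. The variable $W_i$ is $\cA_{i-1}$-measurable. Given $\cA_{i-1}$, the variable $\zeta_i$ is Bernoulli with parameter $a\xi_i/W_i$. So the $\eta_i$ are martingale differences with $|\eta_i|\le W_i$, and $\eta_i=0$ unless $\xi_i=1$ and $W_i>a$. Also $\E[\eta_i^2\mid\cA_{i-1}]\le a\xi_iW_i$ and $\E[|\eta_i|\mid\cA_{i-1}]\le2a\xi_i$. Since $\xi_i$ is independent of $W_i$, a change of measure gives, for every interval $\Theta\subset(a,\infty)$,
\begin{equation}\label{eq:mom}
\E[\eta_i^2\one\{W_i\in\Theta\}]\le\E[w_i^2\one\{w_i\in\Theta\}],\qquad
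\E[|\eta_i|\one\{W_i\in\Theta\}]\le2\E[w_i\one\{w_i\in\Theta\}].
\end{equation}

\paragraph{Step 2: Three ranges of weights.}
Put $a_r=a^{2^r}$, $\bar a=a\vee2^L$ and $\mathcal R=\{r\ge0:a_r<2^L\}$. The intervals $\Theta_r=(a_r,a_{r+1}\wedge\bar a]$ for $r\in\mathcal R$, together with $\Theta_\infty=(\bar a,\infty)$, partition $(a,\infty)$. For $r\in\mathcal R\cup\{\infty\}$, define
\[
\nu_r=\frac1n\sum_i\E[w_i^2\one\{w_i\in\Theta_r\}],\qquad
E_r=\E\Bigl\|\sum_i\eta_i\one\{W_i\in\Theta_r\}u(Y_i)\Bigr\|_\cU .
\]
The last term in \eqref{eq:split} is at most the sum of the $E_r$.

\textbf{Bound 1: the independent part.}
The function $\Psi(N)=N\Dor_N(\cU)$, with $\Psi(0)=0$, is subadditive. It is nondecreasing by Jensen's inequality. With $N_0=\lceil n/a\rceil\le2n/a$, we get $\Psi(N)\le(1+N/N_0)\Psi(N_0)$. The count $N=\sum_i\xi_i$ has mean $n/a$, and the $\xi_i$ are independent of the $Y_i$. The first term in \eqref{eq:split} is therefore
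\[
a\,\E\Psi(N)\le2a\Psi(N_0)\le4n\,\Dor_{N_0}(\cU).
\]

\textbf{Bound 2: intermediate weights.}
Suppose that $\mathcal R$ is not empty and let $r\in\mathcal R$. Condition on $\cA_0$ and apply Lemma~\ref{lem:mult} to the $N$ points $Y_i$ with $\xi_i=1$, taking $K=a_r^2$ and $V=a/a_r$. By Jensen's inequality and \eqref{eq:mom},
\begin{equation}\label{eq:block}
E_r\le CJ(\cU)\sqrt{n\,(1/a_r+\nu_r)\log_2a_r}.
\end{equation}
We claim that
\begin{equation}\label{eq:count}
\sum_{r\in\mathcal R}\frac{\log_2a_r}{\rho(a_r)}\le4\Lambda(a).
\end{equation}
Assign to $r=0$ the integers $k\in[0,\log_2a]$, and to $r\ge1$ the integers $k\in(\frac12\log_2a_r,\log_2a_r]$. These sets are disjoint and contained in $\{0,\dots,L-1\}$. Since $a\ge2$, the set assigned to $r$ has at least $\frac14\log_2a_r$ elements. Each of them satisfies $\rho(a\vee2^k)\le\rho(a_r)$, which proves \eqref{eq:count}.

Assumption~\ref{as:w} gives $\sum_{r\in\mathcal R}\nu_r\rho(a_r)\le c$. By \eqref{eq:count} and the Cauchy--Schwarz inequality,
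\[
\sum_{r\in\mathcal R}\sqrt{\nu_r\log_2a_r}\le2\sqrt{c\Lambda(a)}.
\]
Furthermore, since $\rho(a)\le a$,
\[
\frac{\log_2a_r}{a_r}\le2^{r+1-2^r}\,\frac{\log_2a}a\le2^{r+1-2^r}\cdot4\Lambda(a).
\]
Summing \eqref{eq:block} now gives $\sum_{r\in\mathcal R}E_r\le CJ(\cU)\sqrt{cn\Lambda(a)}$.

\textbf{Bound 3: the largest weights.}
We have $L\nu_\infty\le cL/\rho(\bar a)\le c\Lambda(a)$. There are two cases.

Suppose that $L=T$. Given the earlier stages, the summands in $E_\infty$ that belong to one stage are independent and centred. Apply symmetrization and \eqref{eq:J} to each stage. By \eqref{eq:mom} and the Cauchy--Schwarz inequality over the stages, $E_\infty\le CJ(\cU)\sqrt{Tn\nu_\infty}$.

Otherwise $\bar a\ge n$, so that $\sum_i\E[w_i\one\{w_i>\bar a\}]\le n\wedge\nu_\infty\le\sqrt{n\nu_\infty}$. The triangle inequality, \eqref{eq:J} and \eqref{eq:mom} give $E_\infty\le6J(\cU)\sqrt{n\nu_\infty}$.

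In both cases $E_\infty\le CJ(\cU)\sqrt{cn\Lambda(a)}$. This proves \eqref{eq:max}.

\paragraph{Step 3: Passing to the quadrature rule.}
The bound on $\prob(\Omega_n)$ is in Lemma~\ref{lem:expand}. By \eqref{eq:exp2}, on $\Omega_n$,
\[
n\Delta_n(\cG)\le\|M_n\|_\cE+B^{-3/2}\sum_{j=0}^m\|M_n\|_{\phi_j\cE}.
\]
All these classes are centred. Since $|\phi_j|\le\sqrt B$, we have $J(\phi_j\cE)\le\sqrt B\,J(\cE)$. Symmetrization, the contraction principle and desymmetrization \cite[Lemma~6.3 and Theorem~4.4]{LT} give $\Dor_N(\phi_j\cE)\le4\sqrt B\,\Dor_N(\cE)$. Apply \eqref{eq:max} to each class and use $m+1\le B$. \qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\paragraph{Step 1: Calibrating the policy.}
Let $\alpha$ and $D\ge1$ satisfy
\begin{equation}\label{eq:calib}
\alpha\ge100c,\qquad n\ge8D\,16^Dv\alpha^2 .
\end{equation}
Run Algorithm~\ref{alg} with
\[
p_0=\frac c{2\alpha},\qquad K_k=\frac{4^k\alpha}{\rho(4^k\alpha)}\in[1,4^k\alpha],\qquad\text{so that}\quad s_k=\frac c{2\rho(4^k\alpha)} .
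\]
Choose integers $n_k\ge\frac n4\max(s_k/S,1/D)$ that sum to $n$. This is possible because the rounded-up lower bounds sum to at most $n/2+D\le n$. Then $n_kp_k/(vK_k)\ge nc/(8D\,16^kv\alpha^2)\ge1$, so Proposition~\ref{prop:bisect} applies. Since $\rho=1$ on $[0,1]$, a particle of stage $k$ satisfies
\[
\E[w_i^2\rho(w_i)\mid\cF_{i-1}]=s_k\rho(K_k)+(1-p_k)\omega_k\le c/2+1\le c .
\]

Now take $\alpha=\sqrt a$ and $D=T\wedge\lfloor\frac1{10}\log_2n\rfloor$. If $C_0$ is large, then $D\ge1$ and $\alpha\ge100c$. The second part of \eqref{eq:calib} holds because $D16^D\le32^D\le\sqrt n$ and $8va\le\sqrt n$. We have $4^k\sqrt a\le a\vee2^{4k}$ and $L\le20D$. As the terms of $\Lambda(a)$ are nonincreasing,
\begin{equation}\label{eq:S}
S\ge\frac c2\sum_{k<D}\frac1{\rho(a\vee2^{4k})}\ge\frac c8\sum_{k<4D}\frac1{\rho(a\vee2^k)}\ge\frac{c\Lambda(a)}{40}.
\end{equation}

\paragraph{Step 2: The martingale is large.}
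Since $p_0\le1/200$ and $p_0\le S$, Proposition~\ref{prop:bisect} gives $\E M_n(g_A)\ge\sqrt{vnS}/20$ and $\E M_n(g_A)^2\le16vnS$. Put $\delta=160^{-2}/4$. By the Paley--Zygmund inequality, which holds for any real variable with positive mean,
\[
\prob\bigl(M_n(g_A)\ge\sqrt{vnS}/40\bigr)\ge4\delta .
\]

\paragraph{Step 3: The control variates do not correct it.}
For large $C_0$, we have $\prob(\Omega_n^c)\le\delta$. By Lemma~\ref{lem:expand} and Markov's inequality, with probability at least $1-3\delta$ the event $\Omega_n$ occurs together with
\[
\|b_n\|_2\le2\sqrt{\frac{cB}{n\delta}},\qquad\sum_iw_i\one\{U(X_i)<2p_0\}\le\frac{2np_0}\delta .
\]
Since $A\subset[0,2p_0)$, the last term of \eqref{eq:exp1} for $g=g_A$ is then bounded in absolute value by
\[
4\delta^{-3/2}B\sqrt{cp_0}\,\sqrt{np_0}\le4\delta^{-3/2}C_0^{-1/4}\sqrt{vnS}.
\]
For large $C_0$ this is at most $\sqrt{vnS}/80$. With probability at least $\delta$, therefore, $\Omega_n$ occurs and $\Delta_n(\cG_v)\ge\sqrt{vS/n}/80$. Inequality \eqref{eq:S} completes the proof. \qed

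\subsection{Proof of Corollary~\ref{cor}}

For the upper bound, take $a=2$ in Theorem~\ref{th:upper}. Use $J(\cE)\le CB\sqrt v$ and $1\vee\Lambda(2)\le\Lambda(1)$. For the lower bound, take $a=C_0(cB)^4$ in Theorem~\ref{th:lower}. Since $\rho(a\vee2^k)\le a\rho(2^k)$, we have $\Lambda(a)\ge\Lambda(1)/a$. \qed

\subsection{Proof of Theorem~\ref{th:test}}

By monotonicity, the integral is finite if and only if $\sum_k1/\rho(2^k)$ is. In both parts $\prob(\Omega_n)\to1$, so the definition of $I_n$ outside $\Omega_n$ is immaterial.

\paragraph{Part (i).}
Theorem~\ref{th:upper} with $a=2$ gives $\Delta_n(\cG)=O_\prob(n^{-1/2})$. Let
\[
\cG^\delta=\{g-g':g,g'\in\cG,\ P(g-g')^2\le\delta^2\}.
\]
Its residual class $\cE^\delta$ lies in $\cE-\cE$ and has $L_2(P)$-radius at most $\delta$. In particular $J(\cE^\delta)\le4J(\cE)$. A bounded class with a finite uniform entropy integral is Donsker, and its empirical process is asymptotically equicontinuous in mean \cite[Theorem~2.5.2 and Corollary~2.3.12]{VW}. Thus $\cG$ is totally bounded in $L_2(P)$, and $\lim_{\delta\to0}\limsup_N\sqrt N\Dor_N(\cE^\delta)=0$. For each fixed $a\ge2$, Theorem~\ref{th:upper} yields
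\[
\lim_{\delta\to0}\limsup_{n\to\infty}\sqrt n\,\E\bigl[\Delta_n(\cG^\delta)\one_{\Omega_n}\bigr]\le CJ(\cE)\Bigl(c\sum_{k\ge0}\frac1{\rho(a\vee2^k)}\Bigr)^{1/2}.
\]
The right-hand side tends to zero as $a\to\infty$, by dominated convergence. The process is therefore asymptotically equicontinuous, and the claims follow from \cite[Theorems~1.5.4 and~1.5.7]{VW}.

\paragraph{Part (ii), Step 1: The policy.}
Define
\[
\tilde\rho(u)=(u\vee1)\wedge\Bigl\{\rho(u)\Bigl(1\vee\sum_{k\ge0:\,2^k\le u}\frac1{\rho(2^k)}\Bigr)\Bigr\}.
\]
This function is nondecreasing, lies between $\rho(u)$ and $u\vee1$, and tends to infinity. If a positive series $\sum t_k$ diverges, so does $\sum t_k/(t_0+\dots+t_k)$. Hence $\sum_k1/\tilde\rho(2^k)=\infty$. Replacing $\rho$ by $\tilde\rho$, we may assume that $\rho\to\infty$.

For fixed $\alpha$, the series $\sum_k1/\rho(4^k\alpha)$ diverges. We can thus choose $1\le\alpha_j\le j$ tending to infinity so slowly that
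\[
S_j=\frac c2\sum_{k<\lfloor j/10\rfloor}\frac1{\rho(4^k\alpha_j)}\to\infty .
\]
Block $j$ consists of the indices $2^j<i\le2^{j+1}$. On it, start Algorithm~\ref{alg} afresh, calibrated as in Appendix~\ref{app:lower} with $2^j$ particles, $v=1$, $\alpha=\alpha_j$ and $D=\lfloor j/10\rfloor$. Condition \eqref{eq:calib} holds for all large $j$, and earlier particles are drawn from $f$. The blocks are independent and the conditional moment bound holds. By \eqref{eq:chi}, the particles of block $j$ satisfy $\E[(w_i-1)^2\mid\cF_{i-1}]\le c/(2\rho(\alpha_j))\to0$.

\paragraph{Step 2: A fixed integrand.}
Let $g$ be bounded, so that $\varepsilon_g$ is bounded too. The second term in \eqref{eq:exp2} is $O_\prob(1)$. For the first term,
\[
\bigl|\E[w_i^2\varepsilon_g^2(X_i)\mid\cF_{i-1}]-P\varepsilon_g^2\bigr|
\le\|\varepsilon_g\|_\infty^2\bigl(c\,\E[(w_i-1)^2\mid\cF_{i-1}]\bigr)^{1/2}\to0 .
\]
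The Lindeberg condition follows from $w_i^2\one\{w_i>2\}\le4(w_i-1)^2$. The martingale central limit theorem \cite[Corollary~3.1]{HH} gives the stated normal limit.

\paragraph{Step 3: The selected integrand.}
Let $g_j$ be the function returned by block $j$. Since $v=1$, it is the indicator of a half-line in $x_1$, possibly empty. The contribution of block $j$ to $M_n(g_j)$ is the sum $\Gamma+R$ of Proposition~\ref{prop:bisect}. Here
\[
\E\Gamma\ge\sqrt{2^jS_j}/14,\qquad\var\Gamma\le c2^j,\qquad\E R^2=o(2^jS_j),
\]
the last because $p_0=c/(2\alpha_j)\to0$. By Chebyshev's inequality, the contribution exceeds $\sqrt{2^jS_j}/20$ with probability tending to one.

Given $n$, choose $j$ with $2^{j+1}\le n<2^{j+2}$. The particles outside block $j$ are independent of $g_j$, so their contribution to $M_n(g_j)$ has second moment at most $cn$. The last term in \eqref{eq:exp1} is bounded by $\sqrt B\|b_n\|_2\sum_iw_i=O_\prob(\sqrt n)$. With probability tending to one, we obtain
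\[
\sqrt n\,(I_n(g_j)-Pg_j)\ge\sqrt{S_j}/40-O_\prob(1),
\]
and $S_j\to\infty$. \qed

\end{document}
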